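# Evenly Spread Formations Need No Redundant Links: Minimally Rigid Graphs with an Order-Optimal Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much cooperative performance a large formation loses when its sensing graph must be minimally rigid. The $n$ agents are assumed to fill evenly a large dilate of a fixed solid in $\mathbb R^d$, $d\ge2$. The solid is any locally bi-Lipschitz image of a cube, for instance a convex body, and the sensing range is a sufficiently large fixed multiple of the agent spacing. For every such target we construct a minimally rigid graph whose stiffness matrix has $j$th positive eigenvalue of order $(j/n)^{2/d}$, for all $j$ simultaneously. Up to constants, this is the spectrum obtained by using every link within range. No anchors are used. Consequently, for linearized gradient laws with a constant or a free scale, the graph is order-optimal both in convergence rate and in shape error integrated over the transient. For independent initial errors, the latter is $\Theta(\log n)$ per agent in the plane and $\Theta(1)$ in higher dimensions. The same orders hold for the Cramér–Rao bound in range-based localization. The constants are not explicit.

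## 1. Introduction

Teams of vehicles and mobile sensors often have to hold a prescribed shape without a common compass. Distance-based gradient laws achieve this locally when the sensing graph is infinitesimally rigid [2]. In $\mathbb R^d$ this takes at least $dn-d(d+1)/2$ links, and the rigid graphs with exactly that many are called minimally rigid.

Huang, Yu and Wu [1] proposed to judge a formation by its deviation from the desired shape over the whole transient, with the scale left free. Their simulations gave different costs for different minimally rigid graphs on the same shape. They conjectured that a small *triangular complement*, that is, few pairs of vertices at graph distance two, is favourable, and they listed the restriction to minimally rigid graphs as something to be removed. Behind both points lies one question. *If the minimally rigid graph is chosen as well as possible, how much worse is it than the graph of all available links?*

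There are reasons to expect a large loss. In displacement-based control the minimal graphs are trees. With short links, their integrated error per agent grows polynomially in $n$ (Section 7), while on lattices it is logarithmic in the plane and bounded in space [3, 4]. In mechanics, the cutting argument of Wyart, Nagel and Witten [5] predicts that a minimally rigid solid has about $n\omega$ vibrational modes below frequency $\omega$, against $n\omega^d$ for an ordinary solid. The twisted kagome lattice is a periodic planar exception, but with a free boundary it has surface modes of zero frequency [6, 7].

The closest positive results are the following.

- Spectral sparsification [8] approximates a stiffness matrix within a factor $O(\varepsilon^{-2})$ by about $(1+\varepsilon)dn$ weighted links. A constant factor thus costs linearly many redundant links.
- Lew, Nevo, Peled and Raz [9] study the first positive eigenvalue, following Jordán and Tanigawa [10]. They bound it away from zero for certain $k$-regular graphs with $k\ge2d+1$ and for minimally rigid generalized stars. There the positions are chosen freely and the link lengths are unrestricted.
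- The noise-stable graphs of [11] use some long links to stop errors from accumulating.

We show that for an evenly spread target, and a sufficiently large fixed sensing range, the loss is only a constant factor. This holds in every dimension $d\ge2$, without anchors, and for every eigenvalue at once (Theorem 3.1). The whole spectrum matters here, because the first eigenvalue alone does not determine the average transient cost or the localization accuracy. In mechanical terms, we obtain finite minimally rigid solids with free boundary that have the mode count of an ordinary solid.

The proof removes redundancy by adding unknowns. We start from an overdetermined elastic system and give it extra variables, which will be distances that nobody measures, until the count is exact. Three existing ideas are used. The first is the combinatorial Hodge operator from even to odd cochains [12]. The second is the synthesis of a linear form by a network of bars, due to Camar-Eddine and Seppecher [13] and, in the plane, to Guevara Vasquez, Milton and Onofrei [14]. We prove the version needed here. The third is error feedback, as in analog-to-digital conversion [15, 16]. It is needed because the positions of the agents are prescribed, so that each form can be realized only approximately.

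The paper is organized as follows. Section 2 fixes notation and assumptions. Section 3 introduces the cost and states the main theorem. Section 4 solves the problem for ideal linear measurements, and Section 5 replaces these by distance measurements. Section 6 treats localization, Section 7 compares the result with familiar graphs, and Section 8 concludes.

## 2. Preliminary

Throughout, $d\ge2$ and $D=d(d+1)/2$. Norms are Euclidean, or the induced operator norms. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Eigenvalues $\lambda_1,\lambda_2,\dots$ are listed in increasing order.

Let $G=(V,E)$ be a graph on $n$ agents with positions $z\in\mathbb R^{dn}$ and target $p$. The rigidity function is $r(z)=(\frac12|z_i-z_k|^2)_{ik\in E}$. Its Jacobian at $p$ is the rigidity matrix $R$. For a displacement $\xi$, we call
$$(R\xi)_{ik}=\langle p_i-p_k,\xi_i-\xi_k\rangle$$
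the *strain* of the edge $ik$.

A *rigid field* is a map $\phi(y)=t+Wy$ with $W$ in the space $\mathrm{Skew}$ of skew-symmetric matrices. Rigid fields cause no strain. When $p$ affinely spans $\mathbb R^d$ they give a $D$-dimensional space of displacements, and we put
$$\mu_j(G)=\lambda_{D+j}(R^TR),\qquad 1\le j\le dn-D .$$
The matrix $R^TR$ is the *stiffness matrix*. We say that $G$ is *rigid at $p$* if $\mu_1(G)>0$, which is infinitesimal rigidity. It is *minimally rigid at $p$* if in addition $|E|=dn-D$. The *full sensing graph* $G_\rho$ joins all pairs with $|p_i-p_k|\le\rho$.

**Assumption 2.1.** A locally bi-Lipschitz map $\Phi:[0,1]^d\to\mathbb R^d$ with image $\Omega$ and a number $\beta$ are fixed. The target consists of distinct points $p_1,\dots,p_n\in L\Omega$ such that

1. every point of $L\Omega$ is within distance $1$ of an agent;
2. every ball of radius $1$ contains at most $\beta$ agents.

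Convex bodies, annuli and solid tori are admissible sets $\Omega$. Neither periodicity nor genericity of $p$ is assumed. For large $L$ we have $n\asymp L^d$.

A *vertex addition* joins a new vertex to $d$ old ones in linearly independent directions. A set of $k+1\le d+1$ points is *fat* if its diameter is at most $C$ and its convex hull has $k$-dimensional volume at least $c$. Two elementary facts will be used often.

- **(F1)** A rigid field is determined by its values on a fat set of $d$ points. Its skew part, and its values within a bounded distance of the set, are at most $C$ times those values.
- **(F2)** If an added vertex and its $d$ neighbours form a fat set, its displacement is a linear function, with bounded coefficients, of their displacements and the $d$ new strains.

We also need Korn's inequality.

**Lemma 2.1** ([17, 18])**.** *Let $O$ be a bounded John domain, for example a bi-Lipschitz image of an open cube. For every $v\in H^1(O;\mathbb R^d)$ there is $W\in\mathrm{Skew}$ with*
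$$\|\nabla v-W\|_{L^2(O)}\le C(O)\,\|\nabla v+\nabla v^T\|_{L^2(O)} .$$
*The constant is unchanged when $O$ is dilated.*

## 3. Cost function and cooperative performance

Let $G$ be rigid at $p$, and consider
$$\dot z=-\nabla\,\tfrac12\|r(z)-s(z)\,r(p)\|^2. \tag{1}$$
As in [1], there are two kinds of scale. For a *constant scale* we normalize $s\equiv1$, which gives the usual distributed law. A *scale function* is any smooth function near $p$ with $s(z)=t^2$ whenever $z$ is similar to $p$ with ratio $t$. The time-varying law derived in [1] for three agents is of this kind, up to a positive scalar gain.

Let $\dot\xi=-H\xi$ be the linearization of (1) at $p$. The kernel of $H$ is the tangent space of the set of desired configurations, and we integrate the squared distance from it:
$$J(\xi_0)=\int_0^\infty \operatorname{dist}(\xi(t),\ker H)^2\,dt .$$
Unlike the integrand used in [1], this measure of error does not depend on the graph, so it compares different graphs on equal terms. Let $\nu_1\le\nu_2\le\cdots$ be the positive eigenvalues of $H$. Then $\nu_1$ is the convergence rate, and
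$$J_{\max}=\frac1{2\nu_1},\qquad J_{\rm av}=\frac1{2n}\sum_j\frac1{\nu_j} \tag{2}$$
are the worst cost over unit initial errors and the expected cost per agent for standard Gaussian initial errors.

**Problem 3.1.** Find a minimally rigid subgraph of $G_\rho$ whose performance is within a factor independent of $n$ of the performance of $G_\rho$.

**Theorem 3.1.** *Let $d\ge2$, $\Phi$ and $\beta$ be given. There are $\rho_0$ and $L_0$ such that every target satisfying Assumption 2.1 with $L\ge L_0$ admits a spanning subgraph $G\subset G_{\rho_0}$, minimally rigid at $p$, with the following property. For every $\rho\ge\rho_0$,*
$$c\Big(\frac jn\Big)^{2/d}\le\mu_j(G)\le\mu_j(G_\rho)\le C\Big(\frac jn\Big)^{2/d},\qquad 1\le j\le dn-D. \tag{3}$$
*Here $c$ depends only on $\Phi,\beta$, and $C$ only on $\Phi,\beta,\rho$.*

The degrees in $G_\rho$, and hence in $G$, are bounded by Assumption 2.1. The construction of $G$ and the first inequality occupy Sections 4 and 5. The other two inequalities are standard.

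*Proof of the upper bounds in (3).* Adding an edge adds a positive semidefinite matrix to $R^TR$. This gives the middle inequality.

Fix $j$. The set $L\Omega$ contains $D+j$ balls of radius $t=cLj^{-1/d}$ whose centres are at least $3t$ apart. If $t$ is below a suitable constant, then $j\ge cn$ and the bound $\|R\|\le C$ suffices. Otherwise $t>\rho$, and each centre $o$ gives a displacement $\xi_i=\max(0,t-|p_i-o|)\,e_1$ with $\|\xi\|^2\ge ct^{d+2}$ and $\|R\xi\|^2\le Ct^d$. These displacements have disjoint supports, and so do their strain vectors. The min–max principle yields $\mu_j(G_\rho)\le Ct^{-2}$. ∎

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, the linearization of (1) over $G$ satisfies*
$$\nu_1\asymp n^{-2/d},\qquad J_{\max}\asymp n^{2/d},\qquad J_{\rm av}\asymp\begin{cases}\log n,&d=2,\\ 1,&d\ge3,\end{cases}$$
*for the constant scale and for every scale function. For fixed $\rho$, no rigid spanning subgraph of $G_\rho$ improves any of these orders, with either kind of scale.*

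*Proof.* Consider any graph that is rigid at $p$. For the constant scale, $\nu_j=\mu_j$. For a scale function, $H=B^TB$ with $B=R-r(p)\nabla s(p)^T$. The kernel of $B$ contains the rigid fields and the dilation $p$, and $B$ agrees with $R$ on a hyperplane. By the min–max principle, the kernel has dimension exactly $D+1$ and $\mu_j\le\nu_j\le\mu_{j+2}$, where the upper bound is absent for the last $j$. Now substitute (3) in (2), noting that the upper bound in (3) applies to every spanning subgraph of $G_\rho$. ∎

**Remark 3.1.** For the constant scale, the expected squared error at time $t$ is $\sum_je^{-2\mu_jt}$. So (3) compares entire transients: for every $t$, the expected error over $G$ at time $Ct$ is at most that over $G_\rho$ at time $t$. The theorem compares eigenvalues only. It does not assert that the two stiffness matrices are comparable as quadratic forms.

## 4. Optimal formations under ideal measurements

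In this section we allow extra scalar unknowns and arbitrary local linear measurements. We find a well-conditioned system that has exactly $D$ more unknowns than equations. Until Section 5.4, the constants $c,C$ depend only on $\Phi$.

### 4.1 The main agents

Let $h$ be a large constant, to be chosen last. Put $N=\lfloor L/h\rfloor$ and multiply all positions by $N/L$. The agents now lie in $N\Omega$ and are $1/h$-dense there. This rescaling multiplies all eigenvalues by a factor comparable to $h^{-2}$.

The points of $\{0,\dots,N\}^d$ are called *sites*, and distances between sites are taken in the maximum norm. A *cube* is a unit cube of this grid. For a site $x$, let $x^\flat$ have coordinates $\min(x_i,N-1)$, and put $Q_x=x^\flat+[0,1]^d$.

Let $\Phi_N(t)=N\Phi(t/N)$. For large $N$ this map is uniformly bi-Lipschitz on each cube. By invariance of domain, $\Phi_N(Q_x)$ contains an open ball $B_x$ of a fixed radius. Each $B_x$ meets boundedly many others, because $[0,1]^d$ is covered by finitely many sets on which $\Phi$ is bi-Lipschitz.

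The construction will repeatedly request an unused agent in a prescribed ball inside some $B_x$. The radii will be bounded below, and the number of requests per site bounded above, independently of $h$ and $L$. A ball of radius $\sigma$ in $N\Omega$ contains at least $c(\sigma h)^d$ agents once $\sigma h$ is large. Hence all requests can be met if $h$ is large enough.

First choose a *main agent* $p_x\in B_x$ for each site in turn. We require it to be at distance at least $c$ from the affine hull of any $d$ or fewer earlier main agents whose sites are within distance $1$ of $x$. This is possible because boundedly many thin slabs cannot cover a ball. As a result, any $d+1$ or fewer vertices of a cube carry a fat set of main agents. The displacement of the main agent at $x$ is denoted by $u_x$.

### 4.2 The ideal system

The cells of the grid are the sets $x+\sum_{i\in S}[0,1]e_i\subset[0,N]^d$, where $S\subset\{1,\dots,d\}$. Such a cell is *located* at $x$. A cochain is a function on cells, that is, a family of functions $w_S$, each defined on a box of sites that contains $\{0,\dots,N-1\}^d$. Let $\mathcal C^{\rm ev}$ and $\mathcal C^{\rm odd}$ be the spaces of cochains on even- and odd-dimensional cells. Then
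$$\dim\mathcal C^{\rm ev}-\dim\mathcal C^{\rm odd}=\big((N+1)-N\big)^d=1. \tag{4}$$

Let $\delta=\sum_i\delta_i$ be the coboundary, where $\delta_i$ is the signed difference in direction $i$. Put $\mathcal D=\delta+\delta^T$. We have $\delta^2=0$, and the symmetric operators $\delta_i+\delta_i^T$ anticommute. Hence
$$\|\mathcal Dw\|^2=\sum_S\sum_i\|(\delta_i+\delta_i^T)w_S\|^2 .$$
The term $(S,i)$ is the sum of the squared differences of $w_S$ in direction $i$, where $w_S$ is extended by zero at both ends if $i\in S$. Write $\nabla w$ for the list of all nearest-neighbour differences inside the boxes. The discrete Poincaré inequalities give
$$\|\nabla w\|\le\|\mathcal Dw\|,\qquad \|w-\bar w\|\le CN\|\mathcal Dw\|, \tag{5}$$
where $\bar w$ is the constant $0$-cochain equal to the mean of $w_\emptyset$. All this applies componentwise to vector-valued cochains.

Regard $u$ and $(p_x)$ as $\mathbb R^d$-valued $0$-cochains, and let
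$$\mathcal S=\{\delta(Wp):W\in\mathrm{Skew}\}.$$
For a cube $Q$, let $\Pi_Q$ restrict an $\mathbb R^d$-valued $1$-cochain to the edges of $Q$, project it orthogonally to $\mathcal S|_Q$, and extend the result by zero. The operator $K=\sum_Q\Pi_Q$ is symmetric, has bounded norm, and vanishes on $\mathcal S$.

A *state* is a triple $U=(u,w,\theta)$. Here $w\in\mathcal C^{\rm ev}\otimes\mathbb R^d$ has no component of degree zero, and $\theta\in\mathcal C^{\rm ev}\otimes\mathrm{Skew}$. Let $P\theta$ be the $1$-cochain with value $\theta_\emptyset(x)(p_{x+e_i}-p_x)$ on the edge from $x$ to $x+e_i$. The ideal system is
$$AU=\big(K\delta u+\mathcal Dw+N^{-1}P\theta,\ \ \mathcal D\theta\big)\in\mathcal C^{\rm odd}\otimes(\mathbb R^d\oplus\mathrm{Skew}). \tag{6}$$

By (4), it has exactly $d+\dim\mathrm{Skew}=D$ more unknowns than equations. Each row has bounded coefficients and involves only variables located within distance $1$ of its own site. Each row vanishes on the *rigid states*, which are those with $u_x=\phi(p_x)$ for a rigid field $\phi$ and $w=\theta=0$.

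Put $\|U\|_*=\|\nabla U\|+N^{-1}\|U\|$.

**Theorem 4.1.** *Every state satisfying the $D$ linear conditions*
$$\sum_xu_x=0,\qquad\delta u\perp\mathcal S \tag{7}$$
*obeys $\|U\|_*\le C\|AU\|$.*

The proof rests on a discrete form of Lemma 2.1.

**Lemma 4.1.** *For every $u$, $\operatorname{dist}(\delta u,\mathcal S)^2\le C\langle K\delta u,\delta u\rangle$.*

*Proof.* Put $\epsilon_Q=\|\Pi_Q\delta u\|$, so that $\langle K\delta u,\delta u\rangle=\sum_Q\epsilon_Q^2$. For each cube there is a rigid field $\phi_Q$, with skew part $W_Q$, such that $|u_x-\phi_Q(p_x)|\le C\epsilon_Q$ at the vertices of $Q$.

Two cubes with a common facet share $2^{d-1}\ge d$ vertices, so (F1) applies to the difference of their fields. Let $\hat\epsilon_Q$ be the sum of $\epsilon_{Q'}$ over the cubes $Q'$ that meet $Q$. Passing through common facets, we find for each such $Q'$ that $\phi_{Q'}-\phi_Q$ and its gradient are at most $C\hat\epsilon_Q$ on $\Phi_N(Q)$.

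Take a uniformly Lipschitz partition of unity $\{\chi_Q\}$ on $[0,N]^d$, with $\chi_Q$ supported within distance $1/2$ of $Q$. Put
$$v=\sum_Q\chi_Q\,(\phi_Q\circ\Phi_N).$$
On $Q$, the function $v-\phi_Q\circ\Phi_N$ has Lipschitz constant at most $C\hat\epsilon_Q$.

Cover $(0,1)^d$ by finitely many open subcubes $O_i$ on which $\Phi$ is bi-Lipschitz. On $N\Phi(O_i)$ the function $v\circ\Phi_N^{-1}$ is Lipschitz. Its gradient is within $C\hat\epsilon_Q$ of the skew matrix $W_Q$ almost everywhere on the image of $Q\cap NO_i$. Lemma 2.1 therefore gives $W_i\in\mathrm{Skew}$ with
$$\sum_Q\operatorname{vol}(Q\cap NO_i)\,|W_Q-W_i|^2\le C\sum_Q\epsilon_Q^2 .$$
If $O_i$ meets $O_k$, then $NO_i\cap NO_k$ has volume at least $cN^d$, and so $N^d|W_i-W_k|^2\le C\sum_Q\epsilon_Q^2$. Since $(0,1)^d$ is connected, it follows that $\sum_Q|W_Q-W_1|^2\le C\sum_Q\epsilon_Q^2$. Hence $\|\delta u-\delta(W_1p)\|^2\le C\sum_Q\epsilon_Q^2$. ∎

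*Proof of Theorem 4.1.* By (5) and the second component of (6),
$$\|\nabla\theta\|+N^{-1}\|\theta-\bar\theta\|\le C\|AU\|.$$
Since $P\bar\theta=\delta(\bar\theta p)$, the cochain
$$g=K\delta u+\mathcal Dw+N^{-1}\delta(\bar\theta p)$$
satisfies $\|g\|\le C\|AU\|$. For every $0$-cochain $v$ we have
$$\langle\mathcal Dw,\delta v\rangle=\langle w,\delta^T\delta v\rangle=0, \tag{8}$$
because $w$ has no component of degree zero.

By (8) and $K\mathcal S=0$, the third term of $g$ is orthogonal to the first two. Its norm is thus at most $\|g\|$. Fatness gives $\|\delta(\bar\theta p)\|\ge c\|\bar\theta\|$, and we conclude that $\|\theta\|_*\le C\|AU\|$.

Next, (7), (8) and Lemma 4.1 give
$$c\|\delta u\|^2\le\langle K\delta u,\delta u\rangle=\langle g,\delta u\rangle .$$
Thus $\|\delta u\|\le C\|AU\|$, and $\|u\|_*\le C\|AU\|$ because $u$ has mean zero. Finally, the definition of $g$ now yields $\|\mathcal Dw\|\le C\|AU\|$. Since $\bar w=0$, (5) bounds $\|w\|_*$. ∎

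## 5. Formation control under distance measurements

We now turn each row of (6) into a small graph that has one more edge than its new vertices have degrees of freedom.

### 5.1 Linkages

A *linkage* on a set of *terminals* is a graph obtained from the terminals, with no edges among them, by vertex additions followed by one *closing edge* between two new vertices.

**Lemma 5.1.** *Let $B$ be an open ball of a fixed radius. Let $a_1,\dots,a_k$ be boundedly many terminals within a bounded distance of $B$, with $\{a_1,\dots,a_{d+1}\}$ fat. Let $\ell(\xi)=\sum_i\langle f_i,\xi_i\rangle$ be a form in their displacements that has bounded coefficients and vanishes on rigid fields.*

*For each $\eta>0$ there are a linkage $\Gamma$ with at most $C_\eta$ new vertices, and a ball of radius $\sigma_\eta$ in $B$ for each new vertex, with the following property. Wherever the new vertices are placed in their balls, there is a form $\tilde\ell$ in the terminal displacements that vanishes on rigid fields and satisfies*
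$$\|\tilde\ell-\ell\|\le\eta,\qquad |\tilde\ell(\xi)|\le C_\eta\|R_\Gamma\xi\|,\qquad \|\xi_{\rm new}\|\le C_\eta\big(\|\xi_{\rm term}\|+\|R_\Gamma\xi\|\big) \tag{9}$$
*for all displacements $\xi$ of $\Gamma$. The positive constants $C_\eta,\sigma_\eta$ depend only on $\eta$ and the stated bounds.*

*Proof.* We first realize $\ell$ exactly, with new vertices at freely chosen, possibly coincident, points of $B$. In this part all edges of vertex additions have zero strain, so the terminal displacements determine all the others.

*Fixed vertices.* Choose generic $b_0,\dots,b_d\in B$. Join $b_i$ to $b_0,\dots,b_{i-1}$ and to $a_1,\dots,a_{d-i}$. The $b_i$ form a complete graph, so they move with a rigid field. Subtracting this field changes neither $\ell$ nor any strain, and we may assume that the $b_i$ are at rest. A vertex at rest can now be put at any point, by joining it to the vertices of a facet of this simplex whose hyperplane misses the point. Call such a vertex *fixed*.

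*Transport.* Say that a quantity $g$ is *displayed at* $(y,f)$, where $f\ne0$, if some vertex at $y$ satisfies $\langle f,\xi_y\rangle=g$. Let $y'\in B\setminus\{y\}$ lie on the line $y+\mathbb Rf$, and let $f'$ be linearly independent of $f$. Choose $t$ with $\langle t,f\rangle=\langle t,f'\rangle=1$. Add a vertex at $y'$, joined to the vertex at $y$ and to $d-1$ fixed vertices in directions spanning $t^\perp$. Its displacement is $gt$, so $g$ is displayed at $(y',f')$.

If the line $y+\mathbb Rf$ meets $B$, three such steps display $g$ at any prescribed $(y'',f'')$ with $y''\in B$ and $f''\neq0$. Indeed, go first to a point of the line in $B\setminus\{y,y''\}$, then to a generic point of $B$, and then to $y''$.

*Addition.* Let $y\in B$ and let $\varepsilon$ be small. Display $g_1$ at $(y+\varepsilon e_1,e_1)$ and $g_2$ at $(y+\varepsilon e_2,e_2)$. Join a vertex at $y$ to these two vertices and to fixed vertices at $y+\varepsilon e_i$, $3\le i\le d$. Then $g_1+g_2$ is displayed at $(y,e_1+e_2)$.

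*Closing.* The directions from $a_i$ to points of $B$ span $\mathbb R^d$. So $\ell$ is a nonempty sum of terms $\langle f,\xi_i\rangle$ for which $f\ne0$ and $a_i+\mathbb Rf$ meets $B$. Hence $\ell$ can be displayed at some $(y,f)$ with $y,y-f\in B$. Join this vertex to a fixed vertex at $y-f$. The strain of this closing edge is $\ell(\xi)$.

Now move all vertices slightly and allow arbitrary strains. The new displacements are linear functions of the terminal displacements and the strains of the vertex additions, with coefficients continuous in the positions. The closing strain is therefore a form $\tilde\ell$ in the terminal displacements plus a linear function of those strains. The form $\tilde\ell$ is close to $\ell$. It vanishes on rigid fields, since these cause no strain. Thus one linkage and one family of balls give (9) on a neighbourhood of the data $(a_i,f_i)$. With $B$ centred at the origin, the admissible data form a compact set, and a finite subcover gives uniform constants. ∎

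### 5.2 Internal variables

The scalar components of $w$ and $\theta$ are called *internal variables*. Section 5.3 adds boundedly many more per site. Each internal variable will be the strain of a missing edge.

For a site $x$, take a facet of a cube that is orthogonal to $e_1$ and contains $x-e_1$, or contains $x$ if $x_1=0$. The main agents at $d$ vertices of this facet form the *base* of $x$. For each internal variable located at $x$, choose an unused agent in $B_x$ that forms a fat set with the base. Join it to $d-1$ agents of the base, and call these edges its *ties*. The value of the variable is, by definition, the strain that the edge to the remaining base agent would have.

All internal variables then vanish under rigid fields. By (F2), the displacement of the chosen agent is a bounded linear function of the base displacements, the internal variable and the strains of the ties.

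Let $\ell$ be a form with bounded coefficients in boundedly many variables near a site $x$, and suppose that it vanishes on rigid states. Take as terminals the agents that carry these variables, the bases of the internal ones, and the main agents of $Q_x$. Express $\ell$ in their displacements and apply Lemma 5.1 in $B_x$, with a smaller tolerance if necessary. Rewrite the resulting form in terms of main displacements, internal variables and tie strains, and discard the tie strains. We obtain a form $\tilde\ell$ such that

- **(R1)** $\|\tilde\ell-\ell\|\le\eta$, and $\tilde\ell$ vanishes on rigid states;
- **(R2)** $\tilde\ell$ involves only variables carried by the terminals;
- **(R3)** $|\tilde\ell|$ is at most $C_\eta$ times the norm of the strains on the linkage and on the ties of its terminals.

We call this *realizing* $\ell$. Different forms use disjoint sets of new agents. In particular, each form may be chosen after seeing the errors made in the earlier ones.

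### 5.3 Compensation of the errors

Realizing the rows of $A$ as they stand is not enough. The errors can be as large as $\eta\|U\|$, while Theorem 4.1 controls only $\|U\|/N$, and $\eta$ must not depend on $N$. We shall arrange that, after a small change of variables, the errors essentially involve only $\nabla U$.

A state consists of $q=2^{d-1}D$ scalar functions. At each site of $\{0,\dots,N-1\}^d$ all of them are defined, and $A$ has $q$ rows there. Write $U(x)\in\mathbb R^q$ for the values at such a site and $U^\circ(x)\in\mathbb R^{q-d}$ for the internal part.

A state is *constant* if all $q$ functions are constant. It is then the sum of a translation and a state $[\kappa]$, which has $u=0$ and internal values $\kappa\in\mathbb R^{q-d}$. Let $|\nabla U|_x$ be the norm of the differences among sites within distance $2$ of $x$. By subtracting the constant state with value $U(x^\flat)$, we obtain the following fact.

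- **(F3)** A form of norm at most $\gamma$ that involves only sites within distance $2$ of $x$ and vanishes on constant states is bounded by $C\gamma|\nabla U|_x$.

**Theorem 5.1.** *Let $\tau>0$ be sufficiently small and put $\eta=\tau^2$. One can add boundedly many internal variables $y$ per site, and realize boundedly many forms per site, so that the variables outnumber the forms by exactly $D$ and the following holds.*

*Let $F(U,y)$ be the vector of realized forms. There are matrices $T$ and $\hat A$ with $\|T-I\|\le\frac12$ such that, for all $U$ and $y$,*
$$\|(\hat AT-A)U\|\le C\tau\|U\|_*, \tag{10}$$
$$\|\hat AU\|\le C\|F(U,y)\|,\qquad \|y\|\le C\big(\|U\|+\|F(U,y)\|\big). \tag{11}$$
*The constant $C$ does not depend on $\tau$.*

*Proof.* Call a site *regular* if all its coordinates are at most $N-3$, and put $x^+=x+2e_1$ for such a site. The change of variables has the form
$$(TU)(x)=U(x)+Z(x)U^\circ(x),$$
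where the $q\times(q-d)$ matrix $Z$ vanishes except at the sites $x^+$. Thus $T$ fixes translations, and $T[\kappa]=[\kappa]+Z\kappa$. Let $Z^\circ$ consist of the internal rows of $Z$.

*Step 1: rows at regular sites.* Let $A_x$ be the block of $q$ rows located at $x$. Define a prediction $\hat U(x)\in\mathbb R^q$ of $U(x^+)$ as follows. Its internal part is $U^\circ(x)$. Its remaining part is the value at $p_{x^+}$ of the rigid field that fits $u$ on the vertices of $Q_x$ by least squares. Put
$$A'_xU=A_xU+\tau\big(U(x^+)-\hat U(x)\big).$$
The added term has norm at most $C\tau$ and vanishes on rigid states and on constant states.

We realize the block $A_x'U+V_xU^\circ(x)$ for a matrix $V_x$ chosen below. The result is
$$\hat A_xU=A_x'U+V_xU^\circ(x)+E_xU,$$
and we use tolerance $\eta/\sqrt q$ for each row, so that $\|E_x\|\le\eta$. By (R2) and the choice of bases, $\hat A_x$ involves only sites within distance $2$ of $x$. All of them except $x^+$ have first coordinate at most $x_1+1$.

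Process the regular sites in order of increasing $x_1$. When $x$ is reached, $Z$ is known at all relevant sites except $x^+$. Suppose inductively that $\|Z\|\le C_1\tau\le\frac12$ at these sites. Let $Z^-$ denote these known values, with $0$ at $x^+$. Choose
$$V_x=-(A_x'Z^-)\big(I+Z^\circ(x)\big)^{-1}.$$
Then $\|V_x\|\le CC_1\tau\le1$ for small $\tau$, and we realize the block. This determines $E_x$. Let $E_x^+$ be its $q\times q$ block of coefficients of $U(x^+)$. Define $Z(x^+)$ by
$$(\tau I+E_x^+)\,Z(x^+)\kappa=-E_x\big([\kappa]+Z^-\kappa\big)\qquad\text{for all }\kappa .$$
The right side is at most $C_2\eta|\kappa|$, where $C_2$ uses only the bound $\|Z^-\|\le\frac12$. Hence $\|Z(x^+)\|\le C_2\eta/(\tau-\eta)\le2C_2\tau$, and the induction closes with $C_1=2C_2$.

The two choices together give $\hat A_xT[\kappa]=A'_x[\kappa]=A_x[\kappa]$. Both $\hat A_xT$ and $A_x$ vanish on translations. So $\hat A_xT-A_x$ vanishes on all constant states. Its norm is at most $C\tau$, and (F3) gives
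$$|(\hat A_xT-A_x)U|\le C\tau|\nabla U|_x. \tag{12}$$
The matrix $T$ is now fixed.

*Step 2: the remaining rows.* These lie near the boundary, so each can be given a long chain of corrections. Let $A_e$ be a single row at a site $x$ with $x_i\ge N-2$ for some $i$. Put $M=N-2$ and $x^{(k)}=x-ke_i$ for $0\le k\le M$. Introduce an internal variable $y_k$ at $x^{(k)}$ for $1\le k\le M$, and set $y_{M+1}=0$. Each site lies on at most $3dq$ such chains.

Realize, in this order, the forms
$$\ell_0=A_eU+\tfrac14y_1,\qquad \ell_k=-y_k+\tfrac14y_{k+1}+v_kU^\circ\big((x^{(k)})^\flat\big),\quad1\le k\le M,$$
with $\ell_k$ at $x^{(k)}$ and with row vectors $v_k$ chosen below. This adds $M$ variables and $M$ forms, so the excess of variables remains $D$. The realized forms are
$$\tilde\ell_0=A_eU+b_0y_1+g_0(U),\qquad\tilde\ell_k=-a_ky_k+b_ky_{k+1}+g_k(U),$$
where $|a_k-1|\le\eta$ and $|b_k-\frac14|\le\eta$. Each $g_k$ vanishes on translations and involves only sites within distance $2$ of $x^{(k)}$. It is within $\eta$ of the term containing $v_k$, where $v_0=0$.

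Put $\pi_0=1$ and $\pi_k=\pi_{k-1}b_{k-1}/a_k$. For $\eta\le1/16$ we have $0<\pi_k\le3^{-k}$. The variables $y_k$ cancel in the combination
$$\hat A_eU:=\sum_{k=0}^M\pi_k\tilde\ell_k=A_eU+\sum_{k=0}^M\pi_kg_k(U). \tag{13}$$

To choose $v_k$, follow the normalized error on constants,
$$s_k(\kappa)=\pi_k^{-1}\sum_{l\le k}\pi_lg_l(T[\kappa]).$$
It satisfies $\|s_0\|\le C\eta$ and
$$s_k(\kappa)=\frac{a_k}{b_{k-1}}s_{k-1}(\kappa)+g_k(T[\kappa]).$$
Before $\ell_k$ is realized, $s_{k-1}$ and $b_{k-1}$ are known. Choose $v_k$ so that
$$v_k\big(I+Z^\circ((x^{(k)})^\flat)\big)=-s_{k-1}/b_{k-1}.$$
Then
$$\|s_k\|\le\frac{|a_k-1|}{b_{k-1}}\|s_{k-1}\|+C\eta\le\tfrac13\|s_{k-1}\|+C\eta .$$
By induction, $s_k$, $v_k$ and $g_k$ all have norm at most $C\eta$. In particular, all forms to be realized have bounded coefficients.

Given $U$, let $\bar U$ be the constant state with value $U(x^\flat)$. Then
$$\sum_k\pi_kg_k(T\bar U)=\pi_Ms_M\big(U^\circ(x^\flat)\big).$$
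Within distance $2$ of $x^{(k)}$ we have $|U-\bar U|\le C\sum_{l\le k}|\nabla U|_{x^{(l)}}$. Therefore
$$\Big|\sum_k\pi_kg_k(TU)\Big|\le C\eta\Big(3^{-M}|U(x^\flat)|+\sum_{l=0}^M3^{-l}|\nabla U|_{x^{(l)}}\Big). \tag{14}$$

By (13), the left side of (14) is $|(\hat A_eT-A_eT)U|$, whereas (10) requires a comparison with $A_e$. The chain must therefore also absorb the known form $A_e(T-I)$. To this end we run the same procedure with $g_0$ replaced, in the definition of $s_k$, by
$$g_0'=g_0+A_e(I-T^{-1}).$$
This form involves only sites within distance $2$ of $x$, vanishes on translations, and has norm at most $C\tau$. The recursion for $s_k$ is unchanged, and now $s_k$, $v_k$ and $g_k$ have norm at most $C\tau$. These are the vectors $v_k$ that we use. Since
$$(\hat A_eT-A_e)U=g_0'(TU)+\sum_{k\ge1}\pi_kg_k(TU),$$
the argument for (14) gives
$$|(\hat A_eT-A_e)U|\le C\tau\Big(3^{-M}|U(x^\flat)|+\sum_{l=0}^M3^{-l}|\nabla U|_{x^{(l)}}\Big). \tag{15}$$

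*Step 3: summation.* Let $\hat A$ consist of the blocks $\hat A_x$ and the rows $\hat A_e$. Square and sum (12) and (15). The Cauchy–Schwarz inequality, the bounded overlap of the chains and $3^{-M}\le C/N$ give (10). The first inequality in (11) follows from (13) and $\sum_k\pi_k^2\le2$. For the second, write
$$y_k=\frac{b_k}{a_k}y_{k+1}+\frac{g_k(U)-\tilde\ell_k}{a_k},\qquad \frac{b_k}{a_k}\le\frac13,$$
and take norms over all chains. ∎

### 5.4 Proof of Theorem 3.1

Fix $\tau$ so small that Theorem 5.1 applies and the right side of (10) can be absorbed in Theorem 4.1. Then
$$\|U'\|_*\le C\|\hat ATU'\|\qquad\text{for every state $U'$ satisfying (7).} \tag{16}$$
This fixes $\eta$, $C_\eta$ and $\sigma_\eta$. Next fix $h$ so that all requests for agents can be met, and finally fix $L_0$. From now on, constants may depend on these choices and on $\beta$. In particular $n\asymp N^d$.

*The graph.* Take all ties and all linkages. Each agent that is still unused lies in $\Phi_N(Q)$ for some cube $Q$. Fix a simplex of $d+1$ main agents for each cube. One barycentric coordinate of the agent in this simplex is at least $1/(d+1)$. Join the agent to the other $d$ vertices, with which it forms a fat set. This completes $G$. All edges have bounded length, so $G\subset G_{\rho_0}$ in the original units for a suitable $\rho_0$, and the degrees are bounded.

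*The edge count.* Consider the contributions to $dn-|E|$. A main agent contributes $d$. An agent carrying an internal variable contributes $1$, together with its ties. A linkage contributes $-1$, together with its new vertices. Every other agent contributes $0$. Thus $dn-|E|$ is the number of variables minus the number of forms, which is $D$.

*Comparison with the ideal system.* A displacement $\xi$ of all agents determines $U$ and $y$ linearly. Each edge enters (R3) for boundedly many forms, so $\|F(U,y)\|\le C\|R\xi\|$. By (F2), (9) and the bounded degrees,
$$\|\xi\|\le C\big(\|U\|+\|y\|+\|R\xi\|\big).$$
Put $U'=T^{-1}U$. From (11) and (16) we obtain
$$\|\xi\|\le C\big(\|U'\|+\|R\xi\|\big),\qquad\|U'\|_*\le C\|R\xi\|, \tag{17}$$
where the second inequality holds when $U'$ satisfies the $D$ conditions (7).

*The eigenvalues.* Fix $1\le j\le dn-D$. We claim that at most $j-1$ further linear conditions ensure
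$$\|U'\|\le CNj^{-1/d}\|U'\|_* . \tag{18}$$
For $j\le q$ none are needed. For $j>q$, put
$$m=\min\big(N,\lfloor((j-1)/q)^{1/d}\rfloor\big).$$
Since $j\le CN^d$, we have $m\ge cj^{1/d}$. Divide the box of each of the $q$ functions into $m^d$ boxes with at most $3N/m$ sites per side, and require the function to have mean zero on each. These are $qm^d\le j-1$ conditions, and the Poincaré inequality on the small boxes gives (18).

As $Nj^{-1/d}\ge c$, (17) and (18) show that $\|\xi\|\le CNj^{-1/d}\|R\xi\|$ on a subspace of codimension at most $D+j-1$. By the min–max principle,
$$\mu_j(G)\ge cj^{2/d}N^{-2}\ge c(j/n)^{2/d}.$$
In particular $\mu_1(G)>0$. Together with the edge count, this shows that $G$ is minimally rigid at $p$. Returning to the original units changes only the constant. ∎

**Remark 5.1.** The graph is tuned to the target. Moving each agent by at most $\varepsilon$ changes $R$ by at most $C\varepsilon$ in norm, so the lower bounds persist for $\varepsilon\le c/L$. For larger changes of shape the graph may have to be chosen again.

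## 6. Geometrical performance in sensor network localization

The application in [1] is to localization, where accuracy is measured by the Fisher information. Suppose that the agents estimate their own configuration from the values $r(z)$, each corrupted by independent standard Gaussian noise. The Fisher information matrix at $p$ is $R^TR$. Modulo rigid motions, the Cramér–Rao bound on the mean squared error per agent is $n^{-1}\sum_j\mu_j^{-1}$, and least squares attains it in the linearized model.

**Corollary 6.1.** *Under the hypotheses of Theorem 3.1, the $dn-D$ measurements along $G$ give a Cramér–Rao bound per agent of order $\log n$ for $d=2$ and of order $1$ for $d\ge3$. Measuring all pairs within a fixed range $\rho\ge\rho_0$ gives the same orders.*

*Proof.* By (3), both bounds are comparable to $n^{-1}\sum_{j\le dn-D}(n/j)^{2/d}$. ∎

In space, therefore, the first-order error per agent stays bounded as the network grows, although all measurements are local and none can be checked against the others.

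## 7. Examples

Two familiar families show that the conclusion depends on the choice of graph. In both, Assumption 2.1 holds, $\rho$ is fixed and $L$ is large.

### 7.1 Trees in displacement-based control

When agents share a compass and regulate relative positions, the error dynamics are governed by the graph Laplacian, and the minimal graphs are spanning trees. The positive Laplacian eigenvalues of a tree satisfy [19]
$$\sum_j\frac1{\nu_j}=\frac1n\sum_{i<k}\operatorname{dist}_{\rm tree}(i,k).$$
At least half of all pairs of agents are $cL$ apart. Hence every spanning tree of $G_\rho$ has $J_{\rm av}\ge cn^{1/d}$. In that setting no minimal graph attains the orders of Corollary 3.1.

### 7.2 The triangular complement and the cooperative performance

A *triangulated* minimally rigid graph is grown from a triangle by repeatedly joining a new vertex to both ends of an edge.

**Theorem 7.1.** *Let $d=2$. Every triangulated spanning subgraph of $G_\rho$ has $\mu_1\le Cn^{-2}$. If it is rigid at $p$, the constant-scale law has $J_{\max}\ge cn^2$ and $J_{\rm av}\ge cn$.*

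*Proof.* The triangles of the graph are the bags of a tree decomposition. So some triangle $X$ has the property that its removal leaves components of size at most $n/2$. As the degrees are bounded, one component $Y$ has at least $cn$ vertices. Let $\xi$ be the unit infinitesimal rotation about a vertex of $X$ on $Y$, and zero elsewhere. Only the boundedly many edges between $X$ and $Y$ are strained, so $\|R\xi\|\le C$.

Let $\phi$ be any rigid field. On $Y$ or on its complement, $\xi-\phi$ is a rotation with angular speed at least $1/2$. By Assumption 2.1, at least $cn$ agents of that set are at distance at least $cL$ from the centre of this rotation. Thus $\|\xi-\phi\|^2\ge cnL^2\ge cn^2$. This bounds $\mu_1$, and (2) gives the rest. ∎

The strip with edges $\{i,i+1\}$ and $\{i,i+2\}$ is triangulated, and its triangular complement has $2n-7$ edges. A spanning strip exists in $G_{12}$, because $G_2$ is connected and the cube of a connected graph has a Hamiltonian path [20]. It is rigid at $p$ if no three agents are collinear.

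The graph $G$ of Theorem 3.1 has a larger triangular complement when $h$ is large. Indeed, at least $n/2$ agents are then attached in the last step. They fall into at most $3N^2\le Cn/h^2$ classes with identical neighbours, and two agents of one class are at graph distance two. By convexity there are more than $2n$ such pairs.

Nevertheless $G$ has $J_{\rm av}\asymp\log n$, while the strip has $J_{\rm av}\ge cn$. For the cost used here, a smaller triangular complement therefore does not imply better performance. This does not decide the conjecture of [1] for the graph-dependent cost of that paper.

## 8. Conclusions and future works

For targets that evenly fill a large solid as in Assumption 2.1, and for a sufficiently large fixed sensing range, a minimally rigid graph can reproduce every stiffness eigenvalue of the full sensing graph up to a constant factor. Redundant links then improve the linearized convergence rate, the integrated shape error and the localization bound by at most a constant, in every dimension $d\ge2$.

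The performance statements concern small errors, and nothing is claimed about global convergence. The constants come from a compactness argument and are likely to be large. Natural next steps are to find small explicit constructions in two and three dimensions, and to decide whether the same spectrum is possible for graphs built by vertex additions alone.
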